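# Counting the funds in higher-moments portfolio choice – from separation to the minimal distance problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a riskless asset and short sales, we ask how many mutual funds are needed to match efficient portfolios up to a loss of ε in each of the first $d$ standardised moments. The count is taken in the worst case over markets with any number of assets, whose standardised moments obey a fixed, sufficiently large bound. For three moments its exact order is $\varepsilon^{-1/2}$. For four moments, $\varepsilon^{-7/4+o(1)}$ funds can be necessary, and this many suffice for the efficient portfolios that satisfy a uniform, global second order condition. For such portfolios and every $d\ge3$, the count is determined, up to a logarithm, by the minimal distance problem for points and lines in dimension $d-2$. Without the condition, the four-moments exponent lies between $7/4$ and $2$.

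*JEL classification:* C61; C65; G11

*Keywords:* Efficient set; Fund separation; Kurtosis; Point-line incidences; Skewness.

## 1. Introduction

Tobin (1958) showed that one risky fund and the riskless asset serve every mean-variance investor. Athayde and Flôres (2001, Proposition 1) found that part of this survives when skewness is added. The optimal surface is a cone, and two-fund separation holds along each of its rays. The risky fund, however, changes with the ray. This paper asks how far their result can be improved: how short can a single menu of funds be, if it must serve all the rays at once?

The separation literature obtains short menus by restricting preferences (Cass and Stiglitz, 1970) or distributions (Ross, 1978). Closest to our setting, Mencía and Sentana (2009) span the three-moments frontier with three funds when returns are location-scale mixtures of normals. Framstad (2026) treats weighted selections from elliptical laws, and Chabi-Yo et al. (2008) treat infinitesimal risks.

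We suppose only that the standardised moments of portfolios are bounded, and we tolerate a loss ε in each of the first $d$ moments. The best general bound we know of comes from the grid argument for approximate Pareto sets of Papadimitriou and Yannakakis (2000). It gives $O(\varepsilon^{-(d-2)})$ funds, whatever the number of assets. But it does not use the fact that investors can combine funds. For the same reason, a lower bound on the size of an approximate Pareto set is not a lower bound on the number of funds.

For three moments, we show that the worst-case number has order $\varepsilon^{-1/2}$. This is the familiar rate for approximating a convex curve by a polygon (Dudley, 1974; Rote, 1992), and the analogy suggests $\varepsilon^{-1}$ once kurtosis is included. That guess is wrong: some markets need $\varepsilon^{-7/4+o(1)}$ funds. The exponent $7/4$ is exact for *regular* efficient portfolios, those which satisfy a global second order condition with a fixed constant. The lower bounds require this constant, and the bound on the moments, to exceed thresholds depending only on $d$.

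The reason is geometric. Mixing a fund with the Markowitz portfolio traces a curve in the space of moments, and the fund serves every investor whose target lies near that curve. Many funds are needed when many targets avoid one another's curves. Locally this is the *minimal distance problem*, introduced by Cohen, Pohoata and Zakharov (2024) in their work on Heilbronn's triangle problem. Their upper bound and a construction of Pohoata (2026) settle its exponent in the plane. Our contribution is a reduction, in both directions and for every $d$, between that problem and the count of funds for regular portfolios.

Section two fixes the notation and states the facts on points and lines. Section three builds the menus, and section four constructs the markets which resist them. Section five proves the lower bound and assembles the main theorem. Section six concludes.

## 2. Preliminaries: notation, points and lines

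### 2.1 Notation

Fix $d\ge3$ and put $m=d-2$. A *market* has a riskless asset and $n\ge2$ risky ones, with short sales allowed. The vector ξ of excess returns has finite moments up to order $d$, mean $x\neq0$ and positive definite covariance matrix $M_2$.

We describe the portfolio with risky weights α by $u=M_2^{1/2}\alpha$. Put $X=M_2^{-1/2}(\xi-x)$ and $e=M_2^{-1/2}x/|M_2^{-1/2}x|$, and define

$$\mu_1(u)=e\cdot u,\qquad \mu_k(u)=E(u\cdot X)^k\quad(2\le k\le d).$$

Thus $e$ is the Markowitz portfolio, $\mu_1$ is the mean excess return divided by the highest Sharpe ratio, and $\mu_2(u)=|u|^2$ is the variance. The market is *$B$-bounded* if $|\mu_k(u)|\le B$ whenever $|u|=1$ and $3\le k\le d$.

Investors prefer higher odd moments and lower even ones. We say that $v$ *ε-dominates* $u$ if

$$(-1)^{k+1}\big(\mu_k(v)-\mu_k(u)\big)\ge-\varepsilon,\qquad 1\le k\le d. \tag{1}$$

The portfolio $u$ is *efficient* if every $v$ which 0-dominates it has the same $d$ moments. By homogeneity it is enough to consider unit portfolios $u$; at other scales the tolerance in the $k$-th moment is $\varepsilon|u|^k$.

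A *menu* is a finite set of risky portfolios, called funds. It *ε-serves* $u$ if some linear combination of its funds ε-dominates $u$. The menu may depend on the market in any way, and the riskless asset is not counted.

Let $I=\{1\}\cup\{4,\dots,d\}$. A unit portfolio $u$ is *$L$-regular* if there are multipliers $\lambda_k\in[-L,L]$, $k\in I$, such that, for every unit portfolio $v$,

$$\mu_3(v)-\mu_3(u)\le\sum_{k\in I}\big(\lambda_k\Delta_k+L\Delta_k^2\big),\qquad \Delta_k=\mu_k(v)-\mu_k(u). \tag{2}$$

In other words, $u$ is a global maximum of an augmented Lagrangian (Rockafellar, 1974) for the maximum skewness programme. By Taylor's formula, (2) holds if $u$ maximises, at unit variance, a criterion $\mu_3+\Psi((\mu_k)_{k\in I})$ where the gradient and Hessian of Ψ have norm at most $L$. Weighted sums of moments are a special case.

We study two numbers:

- $F_d(\varepsilon)$ is the least $N$ such that every $B$-bounded market, of any size, has a menu of at most $N$ funds which ε-serves all its efficient unit portfolios.
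- $F_d^{\rm reg}(\varepsilon)$ is defined in the same way, but only the $L$-regular efficient unit portfolios must be served.

Clearly $F_d^{\rm reg}\le F_d$. The positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend at most on $d$, $B$ and $L$.

### 2.2 A result on points and lines

Let $P_m(\delta)$ be the largest number of pairs $(p_i,\ell_i)$, with $p_i\in[0,1]^m$ and $\ell_i$ a line through $p_i$, such that

$$\operatorname{dist}(p_j,\ell_i)\ge\delta\quad\text{for all } i\ne j.$$

It is finite and non-increasing in δ, and $P_1(\delta)=1$. Cutting the cube into $q^m$ equal cubes gives

$$P_m(\delta/q)\le q^mP_m(\delta),\qquad q=1,2,\dots, \tag{3}$$

so a constant factor in δ changes $P_m$ by at most a constant factor. Copying a planar configuration in parallel planes spaced δ apart gives

$$P_m(\delta)\ge\delta^{-(m-2)}P_2(\delta),\qquad m\ge2. \tag{4}$$

We use two results from the literature, each valid for every $a>0$. Cohen, Pohoata and Zakharov (2024, Theorem 1.1) prove that $P_2(\delta)\le\delta^{-3/2-a}$ for all small δ. Pohoata (2026, Theorem 1.1) proves that $P_2(N^{-2/3-a})\ge N$ for all large integers $N$. Together they give

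$$P_2(\delta)=\delta^{-3/2+o(1)}\qquad(\delta\to0). \tag{5}$$

The following lemma puts $P_m$ in the two forms needed later.

**Point-Line Lemma:** *Let $0<\rho\le1/8$.*

*i) Take any family of pairs $(p,\ell)$ in $\mathbb R^m$, with $p\in\ell$, whose points form a set of diameter at most ρ. Then one can select at most $CP_m(\rho)\log(1/\rho)$ of the pairs so that every point of the family is within $2\rho^2$ of a selected line.*

*ii) There are $N\ge c\rho^{-m}P_m(\rho)$ triples*

$$(s_j,z_j,a_j)\in[\tfrac14,\tfrac12]\times[0,1]^{m-1}\times[-1,1]^{m-1}$$

*such that, whenever $i\ne j$,*

$$|(s_j,z_j)-(s_i,z_i)|\ge\rho\quad\text{or}\quad|z_j-z_i-(s_j-s_i)a_i|\ge\rho^2. \tag{6}$$

*Proof:* See the Appendix.

## 3. Short menus of funds

We begin with the grid argument. Cover the range of $(\mu_k)_{k\in I}$ on the unit sphere by $O(\varepsilon^{-m})$ closed cubes of side ε. For each cube that is reached, take a unit portfolio of maximum skewness among those mapped into it. This portfolio ε-dominates the others in its cube, so

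$$F_d(\varepsilon)\le C\varepsilon^{-(d-2)}. \tag{7}$$

To do better, we let each investor combine $e$ with one unit fund $w\perp e$. The function $\theta\mapsto\mu_k(e\cos\theta+w\sin\theta)$ is a trigonometric polynomial of degree at most $k$. For $k\ge3$ it is bounded by $B$. By Bernstein's inequality, its first two derivatives are bounded by $kB$ and $k^2B$.

**Proposition 1:** *Let $d=3$. Every $B$-bounded market has a menu of at most $2+11\sqrt{B/\varepsilon}$ funds which ε-serves all unit portfolios. Each investor needs only $e$ and one other fund, and loses nothing in mean or variance.*

*Proof:* Put $\varphi_w(\theta)=\mu_3(e\cos\theta+w\sin\theta)$ and $S(\theta)=\max_w\varphi_w(\theta)$, for $0\le\theta\le\pi$. Choose a maximiser $w(\theta)$ and let $g(\theta)=\varphi'_{w(\theta)}(\theta)$. If θ and $\theta+\tau$ lie in $[0,\pi]$, Taylor's formula gives

$$\varphi_{w(\theta)}(\theta+\tau)\ge S(\theta)+g(\theta)\tau-\tfrac92B\tau^2,$$

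$$S(\theta)\ge\varphi_{w(\theta+\tau)}(\theta)\ge S(\theta+\tau)-g(\theta+\tau)\tau-\tfrac92B\tau^2.$$

Adding these, and writing $h(\theta)=g(\theta)+18B\theta$, we obtain

$$S(\theta+\tau)-\varphi_{w(\theta)}(\theta+\tau)\le\tau\big(g(\theta+\tau)-g(\theta)\big)+9B\tau^2\le\frac{\big(h(\theta+\tau)-h(\theta)\big)^2}{36B}. \tag{8}$$

The values of $h$ lie in an interval of length $(6+18\pi)B<66B$. Cover it by at most $1+11\sqrt{B/\varepsilon}$ intervals of length $6\sqrt{B\varepsilon}$. For each one containing a value $h(\theta)$, put one such $w(\theta)$ on the menu, and finally add $e$. By (8), at every angle some fund on the menu comes within ε of the maximum skewness. ∎

With more moments, the curve traced by a fund must pass near the investor's target in the remaining coordinates as well.

**Proposition 2:** *Let $d\ge3$ and let ε be small. Every $B$-bounded market has a menu of at most*

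$$C\varepsilon^{-m/2}P_m(\sqrt\varepsilon)\log(1/\varepsilon)$$

*funds which ε-serves all $L$-regular unit portfolios. Again, each investor needs only $e$ and one other fund, and loses nothing in mean or variance.*

*Proof:* Write each unit portfolio as $u=\gamma_u(\theta_u)$, where $\theta_u\in[0,\pi]$, $\gamma_u(\theta)=e\cos\theta+w_u\sin\theta$, and $w_u\perp e$ is a unit vector. For real θ put

$$p_u(\theta)=\big(\theta,\mu_4(\gamma_u(\theta)),\dots,\mu_d(\gamma_u(\theta))\big)\in\mathbb R^m,\qquad S_u(\theta)=\mu_3(\gamma_u(\theta)).$$

When the argument is omitted it is $\theta_u$. Let $\ell_u$ be the line through $p_u$ with direction $p_u'$. This vector is bounded, and its first coordinate is 1.

For regular $u$, choose multipliers in (2) and set $g_u=(-\lambda_1\sin\theta_u,\lambda_4,\dots,\lambda_d)$. Expanding the cosine in (2) gives, for every unit $v$ and real θ,

$$S_v(\theta)-S_u\le g_u\cdot(p_v(\theta)-p_u)+2L|p_v(\theta)-p_u|^2. \tag{9}$$

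Taking $v=u$ and letting θ approach $\theta_u$ from both sides, we get

$$S_u'=g_u\cdot p_u'. \tag{10}$$

We now group the regular portfolios, using the parametrisation of Minty (1962). For regular $u$ and $v$, take (9) at $\theta=\theta_v$ and add the same inequality with $u$ and $v$ exchanged. This gives

$$(g_v-g_u)\cdot(p_v-p_u)\le4L|p_v-p_u|^2.$$

The bounded vectors $h_u=(4L+1)p_u-g_u$ therefore satisfy $(h_v-h_u)\cdot(p_v-p_u)\ge|p_v-p_u|^2$. Hence

$$|p_v-p_u|\le|h_v-h_u|,\qquad|g_v-g_u|\le(4L+2)|h_v-h_u|.$$

Divide the regular portfolios into $O(\varepsilon^{-m/2})$ classes, in each of which the vectors $h_u$ have diameter at most $\sqrt\varepsilon$. Within a class, $|p_v-p_u|\le\sqrt\varepsilon$ and $|g_v-g_u|=O(\sqrt\varepsilon)$. The same two instances of (9) then give

$$S_v-S_u=g_u\cdot(p_v-p_u)+O(\varepsilon). \tag{11}$$

Apply part i) of the Lemma, with $\rho=\sqrt\varepsilon$, to the pairs $(p_u,\ell_u)$ of each class. The menu consists of $e$ and the funds $w_u$ of all selected pairs.

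Let $v$ be regular. Its class contains a selected $u$ with $\operatorname{dist}(p_v,\ell_u)\le2\varepsilon$. Put $\tau=\theta_v-\theta_u$, so that $|\tau|\le\sqrt\varepsilon$. Comparing first coordinates shows that $p_v=p_u+\tau p_u'+O(\varepsilon)$. Taylor's formula, (10) and (11) now yield

$$p_u(\theta_v)=p_v+O(\varepsilon),\qquad S_u(\theta_v)=S_u+\tau\,g_u\cdot p_u'+O(\varepsilon)=S_v+O(\varepsilon).$$

So $\gamma_u(\theta_v)$ has the mean and variance of $v$, and its other moments are within $O(\varepsilon)$ of those of $v$. Replacing ε by a small multiple of itself and using (3) completes the proof. ∎

## 4. An example with two regimes

We now turn a configuration of points and lines into a market. Each pair will correspond to one asset. The main task is to ensure that mixing these assets is costly, so that a few funds cannot replace them. Constants in this section depend only on $d$, and never on ρ or $N$.

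Take the triples in part ii) of the Lemma, and index the coordinates of $z_j$ and $a_j$ by $k=4,\dots,d$. Define

$$f_{jk}(s)=z_{jk}+a_{jk}(s-s_j),\qquad f_j(s)=\sum_{k=4}^d(-1)^kf_{jk}(s).$$

When $d=3$, all sums over $k\ge4$ are zero.

A regime σ takes the values $\pm1$ with equal probabilities. Given σ, the variables $X_1,\dots,X_N$ are independent, with conditional moments

$$E[X_j^k\mid\sigma]=A_{jk}+\sigma b_{jk},\qquad A_{j1}=b_{j1}=0,\quad A_{j2}=1.$$

The $N+1$ risky assets have excess returns $\tfrac12+\sigma,X_1,\dots,X_N$. Their covariance matrix is the identity, and $e$ is the first asset. There is no arbitrage, since giving probability $1/4$ to $\sigma=1$ makes every mean excess return zero.

Write a portfolio as $v=(t,y)$, with $y\in\mathbb R^N$, and put $r=|y|$. Then

$$\mu_1(v)=t,\qquad\mu_2(v)=t^2+r^2,\qquad\mu_3(v)=\sum_jy_j^2\,(3b_{j2}t+A_{j3}y_j). \tag{12}$$

The remaining coefficients are chosen through the polynomials $Q_{jk}(s)=E(s\sigma+X_j)^k$.

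**Proposition 3:** *There are constants $H_4,\dots,H_d$ and $B_0$ with the following property. For every $0<\eta\le1/(8d)$, the $X_j$ can be chosen to take finitely many values and to satisfy*

$$Q_{j3}(s)=1+s^2-(s-s_j)^2+\eta f_j(s), \tag{13}$$

$$Q_{jk}(s_j)=H_k+z_{jk},\qquad Q_{jk}'(s_j)=a_{jk}\qquad(4\le k\le d). \tag{14}$$

*Their conditional moments up to order $d$ are bounded uniformly in η, and the market is $B_0$-bounded.*

*Proof:* We have $Q_{j3}(s)=A_{j3}+3b_{j2}s$, and the right side of (13) is also affine in $s$. So (13) amounts to

$$A_{j3}=1-s_j^2+\eta f_j(0),\qquad3b_{j2}=2s_j+\eta f_j'. \tag{15}$$

The restriction on η ensures that $\tfrac12\le A_{j3}\le2$ and $|b_{j2}|\le\tfrac12$.

For $k\ge4$, the binomial formula gives

$$Q_{jk}(s)=A_{jk}+k\,b_{j,k-1}\,s+R_{jk}(s),$$

where $R_{jk}$ involves only conditional moments of order at most $k-2$. For $k=4,\dots,d$ in turn, the second equation of (14) therefore determines $b_{j,k-1}$, and the first determines $A_{jk}$. Set $b_{jd}=0$. For each $k\ge4$, both $A_{jk}-H_k$ and $b_{jk}$ are then bounded in terms of the conditional moments of order below $k$, and these do not depend on $H_k$.

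Take $H_k=0$ for odd $k$. If $d$ is odd, also prescribe a conditional moment $H_{d+1}$ of order $d+1$. For fixed $j$ and σ, call the prescribed moments $\nu_0=1,\nu_1,\nu_2,\dots$, and consider the Hankel matrices $T_q=(\nu_{a+b})_{0\le a,b\le q}$.

The matrix $T_1$ is diagonal, with entries at least $1/2$. Suppose that $T_{q-1}$ is positive definite, with bounded entries and bounded inverse. The last diagonal entry of $T_q$ is $H_{2q}+O(1)$. This error, and all the other entries, are bounded independently of $H_{2q}$. A large constant $H_{2q}$ thus makes the Schur complement of $T_{q-1}$ in $T_q$ at least 1, for all $j$, σ and η. Then $T_q$ is again positive definite, with bounded entries and bounded inverse.

A sequence $\nu_0=1,\nu_1,\dots,\nu_{2q}$ with positive definite Hankel matrix is the moment sequence of a finitely supported probability law on $\mathbb R$ (see Curto and Fialkow, 1991). This provides the conditional laws of the $X_j$.

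Finally, the conditional cumulants of $Y=\sum_jy_jX_j$ are

$$\kappa_1(Y\mid\sigma)=0,\qquad\kappa_q(Y\mid\sigma)=\sum_jy_j^q\,\kappa_q(X_j\mid\sigma)\quad(2\le q\le d). \tag{16}$$

They are bounded for $|y|\le1$. The conditional moments of $t\sigma+Y$ are fixed polynomials in $t\sigma$ and these cumulants, which gives $B_0$. ∎

The portfolios that will be hard to serve are

$$u_j=(s_j,e_j)\big/\sqrt{1+s_j^2},$$

where $e_j$ is the $j$-th coordinate vector of $\mathbb R^N$. Their means $\mu_1(u_j)$ lie in $[0.24,0.45]$.

The case $d=3$ shows the mechanism. For $r>0$, (12) and (15) give the identity

$$\mu_3(v)=r|v|^2-\sum_jy_j^2\left[\frac{(t-s_jr)^2}{r}+(1-s_j^2)(r-y_j)\right]. \tag{17}$$

Each bracket is non-negative. Applying this to $v$ and $-v$, all unit portfolios lie in the disc $\mu_1^2+\mu_3^2\le1$, so we may take $B_0=1$. The $u_j$ lie on the boundary circle. A portfolio can come close to that circle near $u_j$ only by concentrating $y$ on a single asset whose $s_i$ is close to $t/r$.

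For general $d$ the circle is replaced by a smooth surface. Let $\bar\mu=(\mu_1,\mu_2,\mu_4,\dots,\mu_d)$ collect the moments other than the third, and consider the box

$$K=[0.2,0.5]\times[0.9,1.1]\times[-2^dB_0,2^dB_0]^{d-3}.$$

It contains every $\bar\mu(u_j)$. On $K$ define the smooth functions

$$r=\sqrt{\mu_2-\mu_1^2},\qquad s=\frac{\mu_1}r,\qquad Z_k=\frac{\mu_k}{r^k}-H_k,\qquad\Phi=r\mu_2+\eta r^3\sum_{k=4}^d(-1)^kZ_k.$$

They satisfy $0.8\le r\le1.1$ and $0<s<1$. At $\bar\mu(v)$ this $r$ equals $|y|$, as before. At $\bar\mu(u_j)$ we have $(s,Z)=(s_j,z_j)$.

For a portfolio with $\bar\mu(v)\in K$, put $\omega=y/r$ and

$$D_j(v)=(s-s_j)^2+1-\omega_j,\qquad D(v)=\sum_j\omega_j^2D_j(v).$$

Thus $D$ is a weighted average of the non-negative numbers $D_j$.

**Proposition 4:** *One can fix $\eta>0$, depending only on $d$, so that:*

*i) if $\bar\mu(v)\in K$, then $Z_k=f_{jk}(s)+O(D_j(v))$ for every $j$ and every $k\ge4$;*

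*ii) if $\bar\mu(v)\in K$, then $\mu_3(v)\le\Phi(\bar\mu(v))-D(v)/8$, while $\mu_3(u_j)=\Phi(\bar\mu(u_j))$ for every $j$;*

*iii) $c\le(-1)^k\,\partial\Phi/\partial\mu_k\le C$ on $K$, for every $k\ne3$;*

*iv) if $v$ η-dominates some $u_j$, then $\bar\mu(v)\in K$.*

*Proof:* All the $O(\cdot)$ estimates in this proof are uniform in η.

i) By (16), for $2\le q\le d$, the $q$-th conditional cumulants of $\sum_i\omega_iX_i$ and of $X_j$ differ by at most

$$C\Big(|1-\omega_j^q|+\sum_{i\ne j}\omega_i^2\Big)=O(1-\omega_j).$$

Hence $\mu_k(v)/r^k=\mu_k(s,\omega)=Q_{jk}(s)+O(1-\omega_j)$. By (14), $Q_{jk}(s)=H_k+f_{jk}(s)+O((s-s_j)^2)$, and the claim follows.

ii) From (12), (13) and $A_{j3}\ge1/2$,

$$\frac{\mu_3(v)}{r^3}=\sum_j\omega_j^2\big[Q_{j3}(s)-A_{j3}(1-\omega_j)\big]\le1+s^2+\eta\sum_j\omega_j^2f_j(s)-\frac D2.$$

Averaging i) with weights $\omega_j^2$ gives

$$\sum_j\omega_j^2f_j(s)=\sum_{k\ge4}(-1)^kZ_k+O(D).$$

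For small η, the resulting error $\eta\,O(D)$ is at most $D/4$. Multiply by $r^3\ge1/2$ and use $r^3(1+s^2)=r\mu_2$ to obtain the inequality. The equality at $u_j$ is (13) at $s=s_j$.

iii) On $K$,

$$-\frac{\partial\Phi}{\partial\mu_1}=\frac{\mu_1\mu_2}r+O(\eta),\qquad\frac{\partial\Phi}{\partial\mu_2}=r+\frac{\mu_2}{2r}+O(\eta),\qquad(-1)^k\frac{\partial\Phi}{\partial\mu_k}=\eta r^{3-k}\quad(k\ge4).$$

Once a small η is fixed, all of these lie between positive constants.

iv) For general $d$, (15) adds only a term $O(\eta|v|^3)$ to (17). So $\mu_3(v)\le r|v|^2+O(\eta|v|^3)$ for every $v$, the case $y=0$ being trivial.

Write $t_j$, $r_j$ for the values of $t$, $r$ at $u_j$, so that $\mu_3(u_j)=r_j+O(\eta)$. If $v$ η-dominates $u_j$, the first three inequalities in (1) give

$$t\ge t_j-\eta,\qquad t^2+r^2\le t_j^2+r_j^2+\eta,\qquad r\ge r_j-O(\eta).$$

Since $t_j,r_j\ge0.24$, these force $t=t_j+O(\eta)$ and $r=r_j+O(\eta)$. For small η, the first two coordinates of $\bar\mu(v)$ are therefore in the required ranges. The others are too, by $B_0$-boundedness. ∎

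## 5. The number of funds

We can now show that serving $u_j$ requires a portfolio concentrated on asset $j$, apart from its holding of $e$.

**Proposition 5:** *There are $L_0$ and $c_1>0$, depending only on $d$, such that in the market of section 4 every $u_j$ is efficient and $L_0$-regular. If $0\le\varepsilon\le c_1\rho^2$, every menu which ε-serves all the $u_j$ has at least $N/2$ funds.*

*Proof:* Let $v$ ε-dominate $u_j$, with $0\le\varepsilon\le\eta$. The gains

$$G_k=(-1)^{k+1}\big(\mu_k(v)-\mu_k(u_j)\big)$$

are all at least $-\varepsilon$. By Proposition 4 iv), $\bar\mu(v)$ lies in the convex set $K$. Parts ii) and iii) and the mean value theorem give

$$G_3+\sum_{k\ne3}\beta_kG_k+\frac{D(v)}8\le0,\qquad\text{with } c\le\beta_k\le C.$$

It follows that

$$D(v)=O(\varepsilon),\qquad|G_k|=O(\varepsilon)\quad(1\le k\le d). \tag{18}$$

With $\varepsilon=0$, this proves that $u_j$ is efficient.

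For regularity, take $\lambda_k=\partial\Phi/\partial\mu_k$ at $\bar\mu(u_j)$. If a unit portfolio has $\mu_1\in[0.2,0.5]$, then (2) follows for large $L_0$ from Proposition 4 ii) and Taylor's formula on $K$. Any other unit portfolio has $|\Delta_1|\ge0.04$. As the left side and the linear terms of (2) are bounded, a large $L_0$ covers this case as well.

Now return to $v$ and (18). Since $D$ is a weighted average, some index $i$ has $D_i(v)=O(\varepsilon)$. The functions $s$ and $Z$ are Lipschitz on $K$, so at $\bar\mu(v)$ they equal $s_j+O(\varepsilon)$ and $z_j+O(\varepsilon)$. The definition of $D_i$ and Proposition 4 i) then give

$$|s_j-s_i|=O(\sqrt\varepsilon),\qquad|z_j-z_i-(s_j-s_i)a_i|=O(\varepsilon).$$

In particular, $|(s_j,z_j)-(s_i,z_i)|=O(\sqrt\varepsilon)$. If $\varepsilon\le c_1\rho^2$ and $c_1\le\eta$ is small, both alternatives in (6) fail. Therefore $i=j$. Thus $1-\omega_j=O(\varepsilon)$ and, decreasing $c_1$ if necessary, $\omega_j^2\ge1/2$.

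Finally, let a menu ε-serve every $u_j$. Let $W\subset\mathbb R^N$ be the span of the $y$-parts of its funds, and let Π be the orthogonal projection onto $W$. We have shown that, for each $j$, $W$ contains a unit vector ω with $\omega_j^2\ge1/2$. Hence $|\Pi e_j|^2\ge1/2$, and the number of funds is at least

$$\dim W=\operatorname{tr}\Pi=\sum_j|\Pi e_j|^2\ge N/2.\qquad∎$$

This bound allows investors to combine all the funds, with arbitrary long and short positions, and to lose ε in mean and variance too. The menus of Propositions 1 and 2 ask each investor to hold only two funds, and keep mean and variance exact.

**Theorem:** *Let $d\ge3$. There are $B_0$ and $L_0$, depending only on $d$ and with $B_0=1$ when $d=3$, such that the following hold for fixed $B\ge B_0$ and $L\ge L_0$, as $\varepsilon\to0$.*

*i) For every $d\ge3$,*

$$c\,\varepsilon^{-(d-2)/2}P_{d-2}(\sqrt\varepsilon)\ \le\ F_d^{\rm reg}(\varepsilon)\ \le\ C\,\varepsilon^{-(d-2)/2}P_{d-2}(\sqrt\varepsilon)\log(1/\varepsilon).$$

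*ii) For three moments, with no regularity condition,*

$$c\,\varepsilon^{-1/2}\le F_3(\varepsilon)\le2+11\sqrt{B/\varepsilon}.$$

*iii) For four moments, $F_4^{\rm reg}(\varepsilon)=\varepsilon^{-7/4+o(1)}$.*

*iv) For every $d\ge4$,*

$$\varepsilon^{-(d-9/4)+o(1)}\le F_d^{\rm reg}(\varepsilon)\le F_d(\varepsilon)\le C\varepsilon^{-(d-2)}.$$

*The lower bounds are attained in arbitrage-free markets with finitely many states.*

*Proof:* The upper bound in i) is Proposition 2. For the lower bound, apply Proposition 5 with $\rho=\sqrt{\varepsilon/c_1}$, and use part ii) of the Lemma and (3). Part ii) follows from i), $P_1=1$ and Proposition 1. Part iii) follows from i) and (5), since $1+\tfrac12\cdot\tfrac32=\tfrac74$. Part iv) follows from i), (4), (5) and (7). ∎

Part i) transfers any further progress on the minimal distance problem to portfolio choice. For instance, Maldague, Wang and Zakharov (2025, Theorem 1.3) prove that $P_3(\delta)=O(\delta^{-3+a})$ for some $a>0$. Consequently $F_5^{\rm reg}(\varepsilon)=O(\varepsilon^{-3+a/2}\log(1/\varepsilon))$, which improves on the grid bound by a power of ε.

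## 6. Conclusions

Separation along each ray, as found by Athayde and Flôres, cannot be upgraded to exact separation with a fixed number of funds. At zero tolerance, Proposition 5 requires a number of funds proportional to the number of assets. With bounded skewness it can be upgraded to approximate separation, and the worst-case price is exactly of order $\varepsilon^{-1/2}$ funds. For regular portfolios, adding kurtosis raises the exponent from $1/2$ to $7/4$.

These are worst-case statements. The four-moments example encodes an arithmetic configuration of points and lines, and is not offered as a model of observed returns.

One gap remains. For $d\ge4$ we have not removed regularity from Proposition 2, so the exponent for the whole efficient set is only located between $d-9/4$ and $d-2$. Whether irregular portfolios can push the four-moments exponent above $7/4$ is left open.

## Appendix

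*Proof of the Point-Line Lemma:*

i) We use the standard greedy argument for dominating sets in directed graphs. Choose a maximal subfamily $\mathcal A$ whose points are at mutual distances at least $\rho^2$. It has $O(\rho^{-m})$ members, and every point of the family is within $\rho^2$ of one of its points. Draw an arrow from $(p,\ell)\in\mathcal A$ to $(p',\ell')\in\mathcal A$ when $\operatorname{dist}(p',\ell)<\rho^2$. Every member has an arrow to itself.

The points lie in a cube of side ρ. Dilating it by $1/\rho$ shows that a subset with no arrows between distinct members has size at most $P=P_m(\rho)$.

Consider any subset of $\mathcal A$ with $M\ge1$ members, and forget directions and loops. The resulting graph has independence number at most $P$. By Turán's theorem its average degree is at least $M/P-1$. Some member therefore sends arrows to at least

$$1+\tfrac12(M/P-1)\ge M/(2P)$$

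members of the subset, itself included.

Starting from $\mathcal A$, select such a member, delete its targets, and repeat. Each step removes at least a fraction $1/(2P)$ of what remains, so nothing is left after at most $1+2P\log|\mathcal A|$ steps. Every point of $\mathcal A$ is then within $\rho^2$ of a selected line, and every point of the original family is within $2\rho^2$ of one.

ii) Take a configuration of size $P_m(\rho)$. For at least a fraction $1/m$ of its lines, the direction has a coordinate of largest absolute value in one common position. Keep those pairs, and permute coordinates to make that position the first. Their directions can then be written $(1,a)$, with $a\in[-1,1]^{m-1}$.

The box $[\tfrac14,\tfrac12]\times[0,1]^{m-1}$ contains at least $(16\rho)^{-m}$ cubes of side ρ at mutual distances at least ρ. Place in each cube a copy of the retained configuration, shrunk by the factor ρ. Call the resulting points $(s_j,z_j)$ and directions $(1,a_j)$. Their number is at least $(16\rho)^{-m}P_m(\rho)/m$.

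Points in different cubes satisfy the first alternative in (6). If $i\ne j$ belong to the same cube, then $(s_j,z_j)$ is at distance at least $\rho^2$ from the $i$-th line. That line contains $(s_j,\,z_i+(s_j-s_i)a_i)$, which gives the second alternative. When $m=1$ each cube holds a single point, so this last case does not arise. ∎
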